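# Stochastic compositional gradient descent with reversed time scales: Averaging principle and global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic compositional gradient descent (SCGD) minimizes $F=f\circ g$ with the help of a running average of the inner function. Normally this average is the fast variable, and the algorithm imitates stochastic gradient descent, local minima included. We reverse the two time scales and prove an averaging principle for the resulting nonconvex fast motion. For convex $f$ and quadratic $g$, the algorithm becomes a method of global optimization. With one vector and one sample per step, it solves the semidefinite relaxation with error $\widetilde O(K^{-1/3})$ after $K$ steps. If the relaxation has a nondegenerate solution of rank one, the last iterate approaches the global minimum of $F$ at the rate $\widetilde O(1/K)$ from every initial point. If all solutions have rank at most $r$, a variant with exact data finds a global minimum of the rank $r$ factorization. The dimension enters only through logarithms. On one family of problems SCGD needs polylogarithmically many steps, while every algorithm that sees only $F$ needs exponentially many.

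## 1. Introduction

The subject of this paper is the pair of recursions
$$
\begin{cases}
y_{k+1}=(1-\varepsilon)y_k+\varepsilon g_{w_k}(x_k),\\
x_{k+1}=x_k-\eta\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1})+\eta\theta\xi_k,
\end{cases}\tag{1}
$$
designed to minimize $F=f\circ g$, where $f=\mathbf Ef_v$ and $g=\mathbf Eg_w$. Here $f_v:\mathbb R^m\to\mathbb R$ and $g_w:\mathbb R^n\to\mathbb R^m$, and $\widetilde\nabla g_w$ is the transposed Jacobian. The sequences $(v_k)$, $(w_k)$, $(\xi_k)$ are i.i.d. and mutually independent, with $\xi_k$ uniform in the unit ball. We assume that $f$ is convex, that each $\nabla f_v$ is $L$-Lipschitz, and that $|\nabla f_v(0)|\le L$. The function $F$ need not be convex.

Without its last term, (1) is the SCGD algorithm of Wang, Fang and Liu [21]. Its diffusion limit is the perturbed compositional gradient flow of Hu and Li [15]. The last term replaces their assumption of nondegenerate noise. Its amplitude $\theta\in(0,1]$ may be very small, because the only cost of a small $\theta$ is a logarithm. Throughout, $\Lambda$ is any number with
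$$
\Lambda\ge\log\frac{3n}{\eta\theta}.\tag{2}
$$

The question behind [15] is whether SCGD is as effective as stochastic gradient descent (SGD). It is studied there for $\varepsilon/\eta\to\infty$, where SCGD approximates a perturbed gradient flow of $F$. We show that for small $\varepsilon/\eta$ the same algorithm solves a large class of nonconvex problems on which SGD can fail.

### 1.1. Reversed fast–slow dynamics and averaging principle.

Put $\kappa=\varepsilon/\eta$. In the time $t=\eta k$, the mean dynamics of (1) is
$$
\dot x=-\nabla_x\ell(x,y),\qquad \dot y=\kappa\,(g(x)-y),\qquad \ell(x,y)=\langle\nabla f(y),g(x)\rangle .\tag{3}
$$
The equilibria do not depend on $\kappa$, but their stability does. At $y=g(x)$,
$$
\nabla^2F=\nabla_x^2\ell+\widetilde\nabla g\,\nabla^2f\,\widetilde\nabla g^{T}.\tag{4}
$$
The last term is positive semidefinite, and it acts on $x$ only through the response of $y$. When $y$ is slow, a local minimum of $F$ that owes its stability to this term no longer holds the algorithm.

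For small $\kappa$ the fast motion is a gradient dynamics with weak noise in a nonconvex potential. It may mix exponentially slowly, so averaging against its invariant measure gives no useful bound. We prove instead that, during most of the time, $x_k$ is an approximate second order critical point of $\ell(\cdot,y_k)$ (Theorem 1).

Suppose such points are global minima of $\ell(\cdot,y)$. Then $y$ moves toward a minimizer of $\langle\nabla f(y),\cdot\rangle$ over the convex hull of the range of $g$. This is the Frank–Wolfe method, and the algorithm minimizes $f$ over that convex hull (Corollary 1).

### 1.2. Global minima and sharper rates for quadratic inner functions.

Given symmetric $n\times n$ matrices $A^1,\dots,A^m$, set
$$
A(\lambda)=\sum_i\lambda_iA^i,\qquad \mathcal G(X)=\big(\tfrac12\operatorname{tr}A^iX\big)_{i\le m},\qquad \Phi=f\circ\mathcal G .\tag{5}
$$
The inner functions $g(x)=\mathcal G(xx^T)$ and $g(U)=\mathcal G(UU^T)$ arise in phase retrieval, matrix sensing and completion, and penalized semidefinite programs. The relaxation $\Phi$ is convex, while $F$ can have spurious local minima. We prove four results.

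* **Factorization at the exact rank** (Theorem 2). Suppose all minimizers of $\Phi$ on the positive semidefinite cone have rank at most $r$. Run (1) on an $n\times r$ factor with exact data, evaluating a small fixed fraction of $\nabla f$ at $g(U_k)$ instead of $y_{k+1}$. Then a typical iterate is an approximate global minimizer. No restricted isometry, genericity or special initialization is needed.
* **One vector solves the relaxation** (Theorem 3). On the unit sphere, the running average of $x_kx_k^T$ minimizes $\Phi$ up to an error $\widetilde O(\sqrt\kappa+\eta)$, whatever the rank of the solution. A stable limit cycle of (3) attains the order $\sqrt\kappa$ (Proposition 1).
* **The rate of SGD without convexity** (Theorem 4). If the relaxation has a nondegenerate solution of rank one, then $\mathbf EF(x_K)-\min F=\widetilde O(1/K)$ from every initial point.
* **An exponential separation** (Theorem 5). SCGD solves some of these problems in $O(\log^5n)$ steps, while any algorithm that sees only $F$ needs $e^{cn}$ queries.

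The main difficulty is feedback. The potential felt by $x_k$ depends on the past of $x_k$, and its drift may be far larger than the noise in any one direction. We compare two copies of the whole coupled system. A cone estimate that needs no spectral gap (Lemma A.1) shows that the feedback cannot keep the copies together.

### 1.3. Connection with compositional and low rank optimization.

Later compositional methods [7, 13] reach the rate of SGD on a single time scale. For nonconvex $F$ they find stationary points. Global guarantees are known for convex compositions [24], and for problems that become convex after an invertible change of variables [11]. Neither class has spurious local minima.

The vector $\nabla f(y_k)$ can be read as a dual variable [24], and the order of time scales is known to affect local stability in minimax problems [17]. Borkar [4] treats general fast dynamics by averaging over all its invariant measures, which include those at saddle points. At fixed positive temperature, one particle with a long memory can approximate a mean field equilibrium [10]. That mechanism relies on mixing, which we do not use.

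For the factorization of Burer and Monteiro [6], spurious local minima of equality constrained programs are generically absent at ranks above about $\sqrt{2m}$ [5]. This threshold is essentially sharp even when the solution has rank one [20]. For smooth strongly convex objectives, the required rank grows with the condition number [23]. Our recursion for rank $r$ resembles an augmented Lagrangian method with a small penalty, whose local theory at the exact rank is studied in [8].

Frank–Wolfe and dual methods solve these relaxations with little storage by calling an eigenvector solver [9, 14, 22]. Garber [12] proved linear convergence of Frank–Wolfe under the nondegeneracy condition of Section 5. To our knowledge, no global guarantee of the present generality was known for a single loop gradient method on a factor of the exact rank.

Several tools are borrowed. Comparing two trajectories near a saddle comes from [16], and the test direction in Lemma 3.1 from [18]. Measuring a power iteration by the growth of its unnormalized iterate is standard [2]. Lemma A.1 adapts the logarithmic convexity argument of [1].

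**Organization.** Section 2 proves the averaging principle, and Section 3 applies it to factorizations. Section 4 obtains the sharper rate on the sphere. Section 5 compares SCGD with SGD. Section 6 discusses sharpness and open questions. Two auxiliary lemmas are in the Appendix.

**Notational conventions.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the nuclear norm. Positive constants $C,c$ depend only on $L\ge1$ unless stated otherwise. In particular they do not depend on $n$ or $m$. We always assume $\varepsilon\le\eta\le c$.

We use Azuma's inequality in the following form [19, Theorem 3.5]. For martingale differences in a Euclidean space with norms at most $c_k$, all partial sums have norm at most $(2\Lambda\sum c_k^2)^{1/2}$, outside an event of probability $2e^{-\Lambda}$.

## 2. The fast motion and second order critical points: Averaging principle.

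The argument applies to the more general recursion
$$
y_{k+1}=y_k+\varepsilon h_{\omega_k}(x_k,y_k),\qquad
x_{k+1}=x_k-\eta\nabla\ell_{\omega_k}(x_k,y_{k+1})+\eta\theta\xi_k .\tag{6}
$$
The $\omega_k$ are i.i.d. and independent of $(\xi_k)$. We write $\ell=\mathbf E\ell_\omega$, and derivatives of $\ell$ are taken in $x$. We assume that (6) always maps $\mathcal X\times\mathcal Y$ into itself, with $\mathcal X$ convex, and that the following holds on this set.

**(A)** We have $|h_\omega|\le L$ and $|\nabla\ell_\omega-\nabla\ell|\le L$. The maps $h_\omega$, $\nabla\ell_\omega$, $\nabla^2\ell_\omega$ are $L$-Lipschitz in each variable, the last in operator norm. The function $\ell$ is bounded below and $L$-Lipschitz in $y$.

For a number of steps $K\ge1$, set
$$
d_k=\nabla\ell(x_k,y_k),\qquad
\mu(x,y)=\max\{0,-\lambda_{\min}(\nabla^2\ell(x,y))\},
$$
$$
\gamma=\Big(\kappa+\eta+\frac{1+\ell(x_0,y_0)-\inf\ell}{\eta K}\Big)^{1/4}.
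$$

We begin with the energy balance.

**Lemma 2.1.** *We have $\sum_{k<2K}\mathbf E|d_k|^2\le CK\gamma^4$.*

*Proof.* Write
$$
x_{k+1}=x_k-\eta(d_k+\zeta_k+\chi_k),\tag{7}
$$
where $\zeta_k=\nabla\ell_{\omega_k}(x_k,y_k)-d_k-\theta\xi_k$ is a martingale difference bounded by $L+1$, and $|\chi_k|\le L^2\varepsilon$. Replacing $y_k$ by $y_{k+1}$ changes $\ell$ by at most $L^2\varepsilon$. Taylor's formula in $x$ then gives
$$
\mathbf E\ell(x_{k+1},y_{k+1})\le\mathbf E\ell(x_k,y_k)-\tfrac\eta2\mathbf E|d_k|^2+C(\eta^2+\varepsilon).
$$
Sum over $k<2K$. ∎

Next we show that negative curvature forces dissipation.

**Lemma 2.2.** *There is a constant $C_0\ge5$ with the following property. Let $C_0\Lambda(\kappa+\eta)^{1/4}\le t\le1$ and $N=\lceil4\Lambda/(\eta t)\rceil$. If $\mu(x_0,y_0)\ge t$, then*
$$
\frac1N\sum_{k<N}\mathbf E|d_k|^2\ge c\,t^4\Lambda^{-3}.
$$

*Proof.* Put $\tau=\eta N\le5\Lambda/t$, $\beta=t/6$, $\alpha=t/(11\sqrt\Lambda)$ and $r=\alpha/(2L)$. Then $\alpha\le\beta$, $\alpha^2\tau\le\beta/4$, and
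$$
(\kappa+\eta)\tau\Lambda\le CC_0^{-4}r^2.\tag{8}
$$
For large $C_0$ these parameters satisfy the conditions of Lemma A.1.

Let $M=-\nabla^2\ell(x_0,y_0)$, with top unit eigenvector $u_0$. Let $\mathcal E$ be the event that $|x_k-x_0|\le r$ for all $k\le N$. Run a second, primed copy of (6) with the same randomness, except that $\xi_0$ is resampled along $u_0$ as in Lemma A.2. Then $y_1=y_1'$, and $z_k=x_k-x_k'$ satisfies $z_1=\eta\theta su_0$. For $k\ge1$, write
$$
z_{k+1}=z_k+\eta(Mz_k+a_k+b_k),\qquad b_k=-\big(\nabla^2\ell_{\omega_k}(x_0,y_0)+M\big)z_k .
$$
The $b_k$ are martingale differences with $|b_k|\le2L|z_k|$. On $\mathcal E\cap\mathcal E'$, for $k<N$, assumption (A) and $\varepsilon N=\kappa\tau\le1$ give
$$
|a_k|\le(Lr+C\kappa\tau)|z_k|+L|y_{k+1}-y'_{k+1}|,\qquad
|y_{k+1}-y'_{k+1}|\le C\varepsilon\sum_{j=1}^k|z_j| .
$$

Work on $\mathcal E\cap\mathcal E'$, outside the exceptional event of Lemma A.1 started at time $1$. Suppose $|a_j|\le\alpha|z_j|$ for $1\le j<k$. Since $\lambda_{\max}(M)-3\beta\ge t/2$, that lemma gives $|z_j|\le2|z_k|$ for $j\le k$. Hence $|a_k|\le(Lr+C\kappa\tau)|z_k|\le\alpha|z_k|$, by (8). By induction the lemma applies up to time $N$, and
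$$
2r\ge|z_N|\ge\tfrac12e^{t\eta(N-1)/2}\eta\theta|s|\ge c\,e^{2\Lambda}\eta\theta|s| .
$$
By Lemma A.2 and (2), this bound on $|s|$ has probability at most $Ce^{-\Lambda}$. Thus $\mathbf P(\mathcal E)^2\le Ce^{-\Lambda}\le C\eta\le1/4$.

Now (7) and Doob's inequality give
$$
\frac{r^2}2\le\mathbf E\max_{k\le N}|x_k-x_0|^2\le\frac{3\tau^2}N\sum_{k<N}\mathbf E|d_k|^2+C\eta\tau .
$$
The last term is at most $r^2/4$ by (8), and $r^2/\tau^2\ge ct^4\Lambda^{-3}$. ∎

**Theorem 1.** *Under (A), for every initial point and every $K$,*
$$
\frac1K\sum_{k<K}\mathbf E|\nabla\ell(x_k,y_k)|^2\le C\gamma^4,\qquad
\frac1K\sum_{k<K}\mathbf E\mu(x_k,y_k)\le C\Lambda\gamma .
$$

*Proof.* The first bound follows from Lemma 2.1. Put $\Gamma=C_0\Lambda\gamma$. Since $\mu\le L$, we may assume $\Gamma\le1$. For $t\in[\Gamma,1]$, the window in Lemma 2.2 satisfies $\eta N\le1/\gamma\le\gamma^{-4}\le\eta K$. Apply that lemma conditionally at each time $k<K$, and sum. Lemma 2.1 gives
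$$
\frac1K\sum_{k<K}\mathbf P\big(\mu(x_k,y_k)\ge t\big)\le C\Lambda^3\gamma^4t^{-4}.
$$
Integrate over $t\in[0,L]$, using the bound at $t=1$ for larger $t$. The result is at most $\Gamma+C\Lambda^3\gamma^4\Gamma^{-3}\le C\Lambda\gamma$. ∎

We return to SCGD, and allow an extra term $R(x)$ in the objective, whose exact gradient is used in the update of $x$. This is (6) with
$$
h_\omega=g_w(x)-y,\qquad\ell_\omega=\langle\nabla f_v(y),g_w(x)\rangle+R(x).
$$
Let $\mathcal Y$ be a closed ball about $0$, of radius at most $C$, containing all values of the $g_w$ on $\mathcal X$. Assumption (A) holds, with a larger $L$, if the $g_w$ are uniformly bounded in $C^3(\mathcal X)$ and $R$ is bounded below with Lipschitz gradient and Hessian. For probability measures $\nu$ on $\mathcal X$, define
$$
J(\nu)=f\Big(\int g\,d\nu\Big)+\int R\,d\nu,\qquad \nu_K=\frac1K\sum_{k<K}\delta_{x_k}.
$$
The functional $J$ is convex, and equals $f\circ g+R$ on point masses.

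**Lemma 2.3.** *For every $\nu$ with $J(\nu)<\infty$,*
$$
\mathbf EJ(\nu_K)-J(\nu)\le\frac1K\sum_{k<K}\mathbf E\Big[\ell(x_k,y_k)-\int\ell(x,y_k)\,\nu(dx)\Big]+C\Big(\varepsilon+\frac1{\varepsilon K}\Big).
$$

*Proof.* Summing the recursion for $y$ gives
$$
\frac1K\sum_{k<K}y_k-\int g\,d\nu_K=\frac{y_0-y_K}{\varepsilon K}+\frac1K\sum_{k<K}(g_{w_k}-g)(x_k).
$$
The last average has $L^2$ norm at most $CK^{-1/2}\le C(\varepsilon+1/(\varepsilon K))$. By Jensen's inequality it therefore suffices to bound the average of $\mathbf E[f(y_k)+R(x_k)]-J(\nu)$. Convexity gives
$$
f(y_k)+R(x_k)-J(\nu)\le\langle\nabla f(y_k),y_k-g(x_k)\rangle+\ell(x_k,y_k)-\int\ell(x,y_k)\,\nu(dx).
$$
By smoothness of $f$, the inner product has expectation at most $\varepsilon^{-1}\mathbf E[f(y_k)-f(y_{k+1})]+C\varepsilon$. These terms telescope. ∎

**Corollary 1.** *Let $\mathcal X$ be compact. Suppose that, for each $y\in\mathcal Y$, every point with $\nabla\ell=0$ and $\nabla^2\ell\succeq0$ minimizes $\ell(\cdot,y)$ over $\mathcal X$. If $\kappa=\eta=K^{-4/9}$ and $\theta$ is fixed, then $\mathbf EJ(\nu_K)\to\min J$ as $K\to\infty$.*

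*Proof.* By compactness, for each $\delta>0$ there is $B$ such that $\ell-\min_x\ell\le\delta+B(|\nabla\ell|^2+\mu)$ on $\mathcal X\times\mathcal Y$. Combine Lemma 2.3 with Theorem 1, and let $\delta\to0$. ∎

## 3. Global minima of factorizations at the exact rank.

In this section the data are exact. We use (5), with $\|A(\lambda)\|\le L|\lambda|$, and assume that $\nabla^2f$ is $L$-Lipschitz.

Suppose that $\Phi$ attains its minimum $\Phi^*$ over $\{X\succeq0\}$ at some $X^*$ with $\operatorname{tr}X^*\le1$, and that all minimizers have rank at most $r\le n$. The minimizers form a convex set, so their ranges lie in one subspace $\mathcal V$ of dimension $r$. Let $P$ be the orthogonal projection onto $\mathcal V$. By compactness, for each $\delta\in(0,1]$ there is $B\ge1$ with
$$
\operatorname{tr}\big((I-P)X\big)\le\delta+B\big(\Phi(X)-\Phi^*\big)\qquad(X\succeq0,\ \operatorname{tr}X\le4).\tag{9}
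$$
The number $B$ measures the conditioning of the convex problem only. For instance, $B\ge1/(4a\delta)$ suffices if $\Phi(X)-\Phi^*\ge a\|X-X^*\|_1^2$.

For $U\in\mathbb R^{n\times r}$, put $g(U)=\mathcal G(UU^T)$ and $F(U)=\Phi(UU^T)$. Fix $\rho\in(0,1/2]$, and let $\psi(t)=C_*(t-1)_+^3$. We run SCGD with outer function $(1-\rho)f$ and with $R(U)=\rho F(U)+\psi(|U|^2)$:
$$
\begin{aligned}
y_{k+1}&=(1-\varepsilon)y_k+\varepsilon g(U_k),\\
U_{k+1}&=U_k-\eta\Big[A\big((1-\rho)\nabla f(y_{k+1})+\rho\nabla f(g(U_k))\big)+2\psi'(|U_k|^2)I\Big]U_k+\eta\theta\xi_k .
\end{aligned}\tag{10}
$$
Taking $\rho=1$ would give ordinary perturbed gradient descent. In (2) we replace $n$ by $nr$.

The term $\psi$ only confines the iterates. For a large constant $C_*$, the norm of $U_k$ decreases whenever $3/2\le|U_k|\le2$. Each step has length at most $C\eta$. Hence $\mathcal X=\{|U|\le2\}$ and $\mathcal Y=\{|y|\le2L\}$ are invariant. On these sets (A) holds with a constant depending only on $L$, and $\ell$ has oscillation at most $C$.

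**Lemma 3.1.** *Let $U^*U^{*T}=X^*$. On $\mathcal X\times\mathcal Y$,*
$$
\ell(U,y)-\ell(U^*,y)\le\mu(U,y)+C\delta^{-1/2}|\nabla\ell(U,y)|+C\rho\big(\delta+|(I-P)U|^2\big).
$$

*Proof.* We have $\ell(U,y)=\phi(UU^T)$ for the convex function
$$
\phi(X)=(1-\rho)\langle\nabla f(y),\mathcal G(X)\rangle+\rho\Phi(X)+\psi(\operatorname{tr}X).
$$
Put $S=2\nabla\phi(UU^T)$. Then $\nabla\ell=SU$, and
$$
\nabla^2\ell[V,V]\le\operatorname{tr}(V^TSV)+C\rho\|UV^T\|_1^2+4\psi''(|U|^2)\langle U,V\rangle^2 .
$$

For unit vectors $a\in\mathbb R^n$ and $b\in\mathbb R^r$, take $V=ab^T-qU$. Here $q=\langle a,Ub\rangle/|U|^2$ if $|U|>1$, and $q=0$ otherwise. The term with $\psi''$ then vanishes. Moreover $|V|\le1$, $\|UV^T\|_1\le2|Ub|$, and $\operatorname{tr}(V^TSV)\le\langle a,Sa\rangle+4|\nabla\ell|$.

Let $t=|(I-P)U|$, and let $\varsigma$ be the least singular value of $PU:\mathbb R^r\to\mathcal V$. Choosing $b$ with $|PUb|=\varsigma$, we obtain
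$$
S\succeq-\big(\mu+4|\nabla\ell|+C\rho(\varsigma^2+t^2)\big)I .\tag{11}
$$

We claim that every unit vector $a\in\mathcal V$ satisfies
$$
\langle a,Sa\rangle\ge-\mu-6\delta^{-1/2}|\nabla\ell|-C\rho(\delta+t^2).\tag{12}
$$
If $\varsigma^2\le\delta+t^2$, this follows from (11). Otherwise write $a=PUb'$ with $|b'|\le1/\varsigma\le\delta^{-1/2}$. The vector $a'=a-Ub'$ satisfies $|a'|\le t/\varsigma\le1$, and
$$
\langle a,Sa\rangle=\langle a',Sa'\rangle+\langle a+a',SUb'\rangle .
$$
By (11), the first term is at least $-\mu-4|\nabla\ell|-C\rho t^2$. The second is at least $-2\delta^{-1/2}|\nabla\ell|$. This proves (12).

By convexity, $\phi(UU^T)-\phi(X^*)\le\frac12\langle SU,U\rangle-\frac12\operatorname{tr}(SX^*)$. Apply (12) to the eigenvectors of $X^*$ in $\mathcal V$, and use $\operatorname{tr}X^*\le1$. ∎

**Theorem 2.** *Assume (9) and let $\rho\le c/B$. From every initial point in $\mathcal X\times\mathcal Y$, the recursion (10) satisfies*
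$$
\frac1K\sum_{k<K}\mathbf EF(U_k)-\Phi^*\le C\delta+\frac C\rho\Big(\Lambda\gamma+\frac{\gamma^2}{\sqrt\delta}+\varepsilon+\frac1{\varepsilon K}\Big).
$$
*In particular, if $\rho=c/B$, $\kappa=\eta=K^{-4/9}$ and $K\ge C(B\Lambda/\delta)^9$, then the left side is at most $C\delta$.*

*Proof.* Put $\bar X=K^{-1}\sum_{k<K}U_kU_k^T$. We have $J(\delta_{U^*})=\Phi^*$, and
$$
J(\nu_K)-\Phi^*\ge(1-\rho)\big(\Phi(\bar X)-\Phi^*\big)+\frac\rho K\sum_{k<K}\big(F(U_k)-\Phi^*\big).
$$
On the other hand, (9) gives
$$
\frac1K\sum_{k<K}|(I-P)U_k|^2=\operatorname{tr}\big((I-P)\bar X\big)\le\delta+B\big(\Phi(\bar X)-\Phi^*\big).
$$
Lemmas 2.3 and 3.1 and Theorem 1 therefore imply
$$
\mathbf EJ(\nu_K)-\Phi^*\le C\rho\delta+C\rho B\,\mathbf E\big(\Phi(\bar X)-\Phi^*\big)+C\Big(\Lambda\gamma+\frac{\gamma^2}{\sqrt\delta}+\varepsilon+\frac1{\varepsilon K}\Big).
$$
For small $c$ we have $C\rho B\le1-\rho$. Since $\Phi(\bar X)\ge\Phi^*$, the terms containing $\bar X$ can be dropped when we compare the two bounds. Divide by $\rho$. For the stated parameters, $\gamma+\varepsilon+1/(\varepsilon K)\le CK^{-1/9}$, which gives the last assertion. ∎

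## 4. One vector solves the semidefinite relaxation: A sharper rate.

We now allow random data and make no assumption on the rank of the solution. Let $g_w^i(x)=\frac12\langle x,A_w^ix\rangle$, with $\|A_w(\lambda)\|\le L|\lambda|$ and $\mathbf EA_w^i=A^i$. On the unit sphere, $g_w$ is bounded by $L/2$ and is $L$-Lipschitz. With $\Pi(x)=x/|x|$, the projected form of (1) is
$$
\begin{aligned}
y_{k+1}&=(1-\varepsilon)y_k+\varepsilon g_{w_k}(x_k),\\
x_{k+1}&=\Pi(x_k-\eta H_kx_k+\eta\theta\xi_k),\qquad H_k=A_{w_k}(\nabla f_{v_k}(y_{k+1})),
\end{aligned}\tag{13}
$$
where $|x_0|=1$ and $|y_0|\le L$. Its state consists of $n+m$ numbers. Define
$$
X_0=x_0x_0^T,\qquad X_{k+1}=(1-\varepsilon)X_k+\varepsilon x_kx_k^T .
$$
The algorithm does not use $X_k$, and any linear sketch of it can be updated on the fly. From now on, $\Phi^*$ is the minimum of $\Phi$ over $\{X\succeq0,\ \operatorname{tr}X=1\}$.

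Choose a large constant $C_1$, then a larger constant $C_2$, and put
$$
\beta=C_2(\Lambda\sqrt\kappa+\Lambda^2\eta),\qquad N=\lceil\Lambda/(\eta\beta)\rceil,\qquad\alpha=C_1\varepsilon N .
$$
In the following three lemmas we assume $\beta\le1/24$. Since $\eta N\le2\Lambda/\beta$,
$$
\alpha\le\beta,\qquad2\alpha^2\eta N\le\beta/4,\qquad2\eta^2N\Lambda\le4/C_2.\tag{14}
$$
Thus Lemma A.1 applies for $2N$ steps, with either $\beta$ or $24\beta$.

Let $M=-A(\nabla f(y_0))$ and $\lambda_+=\lambda_{\max}(M)$. Write $-H_k=M+W_k+E_k$, where
$$
W_k=-A_{w_k}(\nabla f_{v_k}(y_0))-M .
$$
The $W_k$ are i.i.d., centered and bounded by $C$, and $\|E_k\|\le C\varepsilon N\le\alpha$ for $k<2N$. We have $x_k=\Pi(p_k)$, where
$$
p_0=x_0,\qquad p_{k+1}=p_k+\eta(M+W_k+E_k)p_k+\eta\theta|p_k|\xi_k .\tag{15}
$$

**Lemma 4.1.** *Outside an event of probability $2e^{-\Lambda}$, for all $j\le l\le2N$,*
$$
\Big|\log\frac{|p_l|}{|p_j|}-\eta\sum_{k=j}^{l-1}\langle x_k,Mx_k\rangle\Big|\le1+\beta\eta(l-j).
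$$

*Proof.* By (15),
$$
\log\frac{|p_{k+1}|}{|p_k|}=\eta\langle x_k,(M+E_k)x_k\rangle+\eta\langle x_k,W_kx_k+\theta\xi_k\rangle+O(\eta^2).
$$
Apply Azuma's inequality to the middle terms, and use (14). ∎

Let $G_{24\beta}$ be the matrix associated with $M$ in the Appendix. Call a time $k$ *aligned* if $\langle x_k,G_{24\beta}x_k\rangle\ge3/4$. Since $M\preceq\lambda_+I-24\beta(I-G_{24\beta})$, at any other time
$$
\langle x_k,Mx_k\rangle\le\lambda_+-6\beta .\tag{16}
$$

**Lemma 4.2.** *With probability at least $1-Ce^{-\Lambda/2}$, some time in $[1,N]$ is aligned.*

*Proof.* Let $\mathcal E$ be the event that no such time exists. Form a primed copy by resampling $\xi_0$ along a top unit eigenvector $u_0$ of $M$. The difference $z_k=p_k-p_k'$ satisfies $z_1=\eta\theta su_0$. For $k\ge1$ it obeys the recursion of Lemma A.1, with
$$
b_k=W_kz_k+\theta(|p_k|-|p_k'|)\xi_k,\qquad a_k=E_kz_k-(H_k-H_k')p_k' .
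$$
Since $|x_j-x_j'|\le2|z_j|/|p_j'|$, the recursion for $y$ gives
$$
|a_k|\le C\varepsilon N|z_k|+C\varepsilon\sum_{j=1}^k|z_j|\frac{|p_k'|}{|p_j'|}.\tag{17}
$$

Work on $\mathcal E\cap\mathcal E'$, outside the exceptional events of Lemma A.1 and of Lemma 4.1 for both copies. By (16), for $1\le j\le k\le N$,
$$
\max\Big\{\frac{|p_k|}{|p_j|},\frac{|p_k'|}{|p_j'|}\Big\}\le3e^{(\lambda_+-5\beta)\eta(k-j)}.\tag{18}
$$
If $|a_j|\le\alpha|z_j|$ for $1\le j<k$, then Lemma A.1 gives
$$
|z_k|\ge\tfrac12e^{(\lambda_+-3\beta)\eta(k-j)}|z_j|\qquad(1\le j\le k).\tag{19}
$$
By (18) and (19), each summand in (17) is at most $6|z_k|$. Hence $|a_k|\le\alpha|z_k|$, provided $C_1$ is large. By induction, (19) holds for $k=N$.

Take $j=1$ in (18) and (19). Since $|z_N|\le|p_N|+|p_N'|$ and $|p_1|,|p_1'|\le2$, we obtain
$$
\eta\theta|s|\le Ce^{-2\beta\eta N}\le Ce^{-2\Lambda}.
$$
Lemma A.2 now yields $\mathbf P(\mathcal E)^2\le Ce^{-\Lambda}$. ∎

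Define the error in the linear problem by
$$
\operatorname{gap}(x,y)=\ell(x,y)-\min_{|x'|=1}\ell(x',y).
$$
It is nonnegative, bounded by $C$, and $C$-Lipschitz in $y$.

**Lemma 4.3.** *With probability at least $1-Ce^{-\Lambda/2}$,*
$$
\sum_{k=N}^{2N-1}\operatorname{gap}(x_k,y_k)\le CN\beta .
$$

*Proof.* Apply Lemma A.1 to (15), with $24\beta$, conditionally at the first aligned time in $[1,N]$. Outside its exceptional event,
$$
|p_{2N}|\ge\tfrac12e^{(\lambda_+-72\beta)\eta N}|p_N| .
$$
Lemma 4.1 and $\beta\eta N\ge1$ then give
$$
\sum_{k=N}^{2N-1}\big(\lambda_+-\langle x_k,Mx_k\rangle\big)\le75N\beta .
$$
Each summand equals $2\operatorname{gap}(x_k,y_0)$. Finally, $|y_k-y_0|\le C\beta$ for $k\le2N$. ∎

**Theorem 3.** *For every initial point and every $K$, with probability at least $1-CKe^{-\Lambda/2}$, all $k\le K$ satisfy*
$$
\Phi(X_k)-\Phi^*+|y_k-\mathcal G(X_k)|\le C\big(e^{-\varepsilon k/2}+\Lambda\sqrt\kappa+\Lambda^2\eta\big).
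$$
*For $\varepsilon=\eta^3=(\log K)/K$, the bound at $k=K$ is $C\Lambda^2(\log K/K)^{1/3}$.*

*Proof.* The left side is bounded by $C$, so we may assume $\beta\le1/24$. Put
$$
\hat y_k=\mathcal G(X_k),\qquad e_k=f(\hat y_k)-\Phi^*,\qquad t_k=|y_k-\hat y_k| .
$$
We have
$$
y_k-\hat y_k=(1-\varepsilon)^k(y_0-\hat y_0)+\varepsilon\sum_{j<k}(1-\varepsilon)^{k-1-j}(g_{w_j}-g)(x_j).\tag{20}
$$
Azuma's inequality gives $t_k\le C(1-\varepsilon)^k+C\sqrt{\varepsilon\Lambda}$ for all $k\le K$, outside an event of probability $2Ke^{-\Lambda}$.

Every feasible $X$ is a convex combination of matrices $xx^T$ with $|x|=1$. Convexity of $f$ therefore implies
$$
\min_{|x|=1}\langle\nabla f(\hat y_k),g(x)-\hat y_k\rangle\le-e_k .
$$
Since $\hat y_{k+1}=\hat y_k+\varepsilon(g(x_k)-\hat y_k)$, smoothness gives
$$
e_{k+1}\le(1-\varepsilon)e_k+\varepsilon\big(\operatorname{gap}(x_k,y_k)+Ct_k+C\varepsilon\big).
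$$

Apply Lemma 4.3 conditionally at each multiple of $N$ below $K$. With the stated probability, the gaps sum to at most $CN\beta$ on each block of $N$ steps after the first. Iterate the last inequality. Since $\varepsilon N\le\beta$, these blocks contribute at most
$$
C\varepsilon N\beta\Big(2+\frac1{1-e^{-\varepsilon N}}\Big)\le C\beta .
$$
The first block contributes at most $C\varepsilon N\le C\beta$. The remaining terms contribute at most $C(1+\varepsilon k)e^{-\varepsilon k}+C\beta$. ∎

## 5. Error estimate for the last iterate: Comparison with SGD.

We keep the setting of Section 4 and add a nondegeneracy condition.

**(T)** There is a unit vector $u$ which is a lowest eigenvector of $H^*=A(\nabla f(g(u)))$, and the two lowest eigenvalues of $H^*$ differ by at least $\Delta\in(0,1]$.

In this section constants may also depend on $\Delta$. By convexity, every feasible $X$ satisfies
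$$
\Phi(X)-F(u)\ge\tfrac12\big(\operatorname{tr}H^*X-\lambda_{\min}(H^*)\big)\ge\tfrac\Delta2\big(1-\langle u,Xu\rangle\big).\tag{21}
$$
Thus $\Phi^*=\min F=F(u)$. We measure the noise by
$$
\sigma=\theta+\sup\big\{|g_w(x)-g(x)|+\|A_w(\nabla f_v(y))-A(\nabla f(y))\|\big\},
$$
where the supremum is over $v$, $w$, $|x|=1$ and $|y|\le L$. Put
$$
s_k=|x_k-u|,\qquad\pi_k=\langle\nabla f(\hat y_k),g(x_k)-g(u)\rangle .
$$

**Lemma 5.1.** *There are a constant $\rho_0\in(0,1]$ and martingale differences $\mathsf m_k$, bounded by $C$, with the following property. Whenever $s_k\le\rho_0$ and $e_k\le\rho_0^2$, we have $-\pi_k\le C\sqrt{e_k}$ and*
$$
\tfrac12s_{k+1}^2\le\tfrac12s_k^2-\tfrac{\eta\Delta}8s_k^2-\eta\pi_k+\eta\mathsf m_k+C\eta^2(e_k+\sigma^2)+C\eta t_{k+1}^2,\tag{22}
$$
$$
e_{k+1}\le(1-\varepsilon)e_k+\varepsilon\pi_k+C\varepsilon^2(s_k^2+e_k).\tag{23}
$$

*Proof.* On the sphere, $|g(x)-g(u)|^2\le2L^2(1-\langle x,u\rangle^2)$. Jensen's inequality and (21) give $|\hat y_k-g(u)|^2\le Ce_k$. The bound on $-\pi_k$ follows, because $u$ minimizes $\ell(\cdot,g(u))$. We also get $|g(x_k)-\hat y_k|^2\le C(s_k^2+e_k)$. Smoothness and convexity of $f$ then give (23).

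Let $\hat H=A(\nabla f(\hat y_k))$ and $S=\hat H-\langle x_k,\hat Hx_k\rangle I$. Write
$$
H_kx_k-\theta\xi_k=\hat Hx_k+\zeta_k+\chi_k,\qquad
\zeta_k=\big(A_{w_k}(\nabla f_{v_k}(\hat y_k))-\hat H\big)x_k-\theta\xi_k .
$$
Here $\zeta_k$ is a martingale difference with $|\zeta_k|\le\sigma$, and
$$
|\chi_k|^2\le C|y_{k+1}-\hat y_k|^2\le Ct_{k+1}^2+C\varepsilon^2(s_k^2+e_k).
$$
Let $Q$ be the projection onto $x_k^\perp$, and let $d=Sx_k+Q(\zeta_k+\chi_k)$. Expanding $\Pi$ gives $x_{k+1}=x_k-\eta d+O(\eta^2|d|)$. Hence
$$
\tfrac12s_{k+1}^2\le\tfrac12s_k^2-\eta\langle d,x_k-u\rangle+C\eta^2(|d|^2+s_k^2).
$$

Since $\langle x_k,Sx_k\rangle=0$ and $\langle u,Su\rangle=-2\pi_k$,
$$
\langle Sx_k,x_k-u\rangle=\tfrac12\langle x_k-u,S(x_k-u)\rangle+\pi_k .
$$
The matrix $S$ differs from $H^*-\lambda_{\min}(H^*)I$ by at most $C(s_k+\sqrt{e_k})$ in norm. It follows that $|Sx_k|^2\le C(s_k^2+e_k)$. Since $1-\langle x_k,u\rangle^2=s_k^2(1-s_k^2/4)$, it also follows for small $\rho_0$ that
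$$
\langle x_k-u,S(x_k-u)\rangle\ge\Delta s_k^2/2 .
$$
Set $\mathsf m_k=\langle Q\zeta_k,u\rangle$, and use $|\chi_k|s_k\le\Delta s_k^2/16+C|\chi_k|^2$. This proves (22). ∎

**Theorem 4.** *Assume (T) and $\Lambda\sqrt\kappa+\Lambda^2\eta\le c$. From every initial point, (13) satisfies*
$$
\mathbf EF(x_K)-\min F\le\frac C\kappa\big(e^{-\varepsilon K/2}+\sigma^2\eta\big)+CKe^{-\Lambda/2}.
$$
*In particular, take $\Lambda=C\log(nK/\theta)$, $\kappa=c'\Lambda^{-2}$ with $c'$ small, and $\varepsilon=2(\log K)/K$. For $K\ge C\Lambda^5$, the error is at most $C\Lambda^5/K$.*

*Proof.* We may assume $Ke^{-\Lambda/2}\le1$. Fix a constant $\delta_0$, small compared with $\rho_0^2$. Choose $k_0=\lceil C/\varepsilon\rceil$ so that $(1-\varepsilon)^{k_0}\le1/2$ and, on the event of Theorem 3,
$$
e_k+t_k\le\delta_0\qquad(k_0\le k\le K).
$$
We may assume $K\ge2k_0$, since otherwise the bound is trivial.

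*Entry.* The average $X_{2k_0}$ gives weight at least $1/2$ to the times in $[k_0,2k_0)$. By (21), one of them satisfies $1-\langle x_j,u\rangle^2\le4\delta_0/\Delta$. Thus $s_j\le\rho_0/2$ for one choice of the sign of $u$.

*Confinement.* When $\rho_0/2\le s_k\le\rho_0$ and $k_0\le k<K$, Lemma 5.1 gives
$$
s_{k+1}^2\le s_k^2-c_1\eta+2\eta\mathsf m_k
$$
with a constant $c_1>0$. Outside an event of probability $2K^2e^{-\Lambda}$, the sum of the $\mathsf m_k$ over any $q$ consecutive times below $K$ has modulus at most $C\sqrt{q\Lambda}$. This covers both signs of $u$. During any stay of $s_k$ in $[\rho_0/2,\rho_0]$, the quantity $s_k^2$ therefore increases by at most
$$
\sup_{q\ge0}\big(C\eta\sqrt{q\Lambda}-c_1\eta q\big)\le C\eta\Lambda .
$$
A single step changes $s_k$ by at most $C\eta$. Since $\eta\Lambda\le c$, we conclude that $s_k\le\rho_0$ for $j\le k\le K$.

*Contraction.* Choose the sign of $u$ so that $\langle x_{2k_0},u\rangle\ge0$. Let $T$ be the first time $k\ge2k_0$ with $s_k>\rho_0$ or $e_k>\rho_0^2$. We have shown that $\mathbf P(T\le K)\le CKe^{-\Lambda/2}$.

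Put $V_k=\frac12s_k^2+e_k/\kappa$. When (23) is divided by $\kappa$ and added to (22), the terms with $\pi_k$ cancel. For $k\ge2k_0$ we obtain
$$
\mathbf E[V_{k+1};T>k+1]\le(1-\varepsilon/2)\,\mathbf E[V_k;T>k]+C\eta^2\sigma^2+C\eta\,\mathbf Et_{k+1}^2 .
$$
By (20), $\mathbf Et_k^2\le C(1-\varepsilon)^{2k}+\varepsilon\sigma^2$. Since $V_{2k_0}\le C/\kappa$, iteration gives
$$
\mathbf E[V_K;T>K]\le C\kappa^{-1}\big(e^{-\varepsilon K/2}+\sigma^2\eta\big).
$$
Finally, $F(x_K)-F(u)\le Cs_K^2\le CV_K$, because $u$ is a critical point of $F$ on the sphere and $\nabla F$ is Lipschitz. On $\{T\le K\}$ we use $F-\min F\le C$. ∎

This behavior cannot be reproduced by any dynamics driven by $F$ alone. Call an algorithm *local* if it learns about the problem only through queries at points of the sphere, each of which returns the germ of $F|_{S^{n-1}}$ there. The queries may be adaptive and randomized. This includes gradient descent and Newton's method on the sphere, with restarts or added noise, and simulated annealing with any schedule.

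**Theorem 5.** *For $n\ge2$ and a unit vector $u\in\mathbb R^n$, let*
$$
g(x)=\langle u,x\rangle x,\qquad f(y)=|y|^2-\langle u,y\rangle-\big(\langle u,y\rangle-\tfrac14\big)_+^2 .
$$

*(i) If $u$ is uniform on the sphere, any local algorithm making $K$ queries outputs a point with $F-\min F=9/16$ with probability at least $1-2(K+1)e^{-n/8}$.*

*(ii) For every $u$, every initial point and every $\delta\in(0,1/2]$, the recursion (13) achieves $\mathbf EF(x_K)-\min F\le C\delta$ with $K=O(\log^5(n/\delta))$. Its parameters do not depend on $u$.*

*Proof.* On the sphere, $|g(x)|^2=\langle u,g(x)\rangle=\langle u,x\rangle^2$. Hence
$$
F(x)=-\big(\langle u,x\rangle^2-\tfrac14\big)_+^2,\qquad\min F=-9/16 .
$$
Fix the random seed of a local algorithm, and answer every query with the zero germ. This produces $K$ queries and an output that do not depend on $u$. Each of these points satisfies $|\langle u,x\rangle|\ge1/2$ with probability at most $2e^{-n/8}$, by the spherical cap bound [3, Lemma 2.2]. If none does, the true run is the same and its output has $F=0$. This proves (i).

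For (ii), we have $A(\lambda)=u\lambda^T+\lambda u^T$. The function $f$ is $C^1$, and its Hessian is $2I$ or $2(I-uu^T)$ almost everywhere. Thus $f$ is convex and we may take $L=2$. Moreover $\nabla f(g(u))=-u/2$, so $H^*=-uu^T$ and (T) holds with $\Delta=1$. Apply Theorem 4 with $\theta=\sigma=\delta$, $\Lambda=C\log(n/\delta)$, $\kappa=\eta=c'\Lambda^{-2}$ and $K=\lceil2\Lambda/\varepsilon\rceil$. ∎

An algorithm designed for this example could of course read $u$ from $g$. The point is that the general purpose recursion (1) already exploits the composition, although the gradient flow of $F$ does not move at all from a typical initial point.

Adding $|y|^2-\langle u,y\rangle^2$ to $f$ turns the equator $u^\perp\cap S^{n-1}$ into a set of spurious local minima. It attracts the gradient flow from every point with $\langle u,x\rangle^2<3/8$. Condition (T) is unchanged, so (ii) still holds.

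## 6. Remarks and open questions.

(a) The order $\sqrt\kappa$ in Theorem 3 is a feature of the dynamics. On the sphere, (3) reads
$$
\dot x=-Hx+\langle x,Hx\rangle x,\qquad H=A(\nabla f(y)),\qquad\dot y=\kappa(g(x)-y).\tag{24}
$$

**Proposition 1.** *For every small $\kappa$ there is a problem with $n=4$, $m=3$ and $L=4$ for which (24) has an exponentially attracting periodic orbit with $f(y)-\Phi^*\ge c\sqrt\kappa$.*

*Proof.* Write $x=(p,q)\in\mathbb C^2$ and $y=(y_c,y_3)\in\mathbb C\times\mathbb R$. With $b=\sqrt3/2$ and a small constant $a>0$, take
$$
g(x)=\tfrac12\big(p^2+bq^2,\ |q|^2-2\operatorname{Re}q^2\big),\qquad f(y)=\tfrac12|y_c|^2+a\sqrt\kappa\,y_3 .
$$
Choosing $q$ real and $p^2=-bq^2$ shows that $\Phi^*\le-a\sqrt\kappa/4$.

On the invariant set $q=0$, put $p=e^{i\varphi}$ and $y_c=(z_1+iz_2)p^2$. Then (24) becomes
$$
\dot\varphi=-z_2,\qquad\dot z_1=\kappa(\tfrac12-z_1)-2z_2^2,\qquad\dot z_2=z_2(2z_1-\kappa),\qquad\dot y_3=-\kappa y_3 .
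$$
Let $\omega=\frac12\sqrt{\kappa(1-\kappa)}$. The values $z_1=\kappa/2$, $z_2=-\omega$, $y_3=0$ give a periodic orbit on which $f>0$. The Jacobian in $(z_1,z_2)$ has trace $-\kappa$ and determinant $8\omega^2$. The orbit is therefore attracting within $q=0$.

The variable $q$ enters the other equations only at second order. Its linearized equation is
$$
\dot q=\big(2a\sqrt\kappa-b(\tfrac\kappa2-i\omega)e^{2i\omega t}\big)\bar q+\big(\tfrac\kappa2-a\sqrt\kappa\big)q .
$$
The first term is a traceless real linear map. In the time $s=\omega t$, the equation with this term alone tends to $dq/ds=ibe^{2is}\bar q$ as $a,\kappa\to0$. Substituting $q=e^{is}h$ gives $h''=-h/4$, so the limiting monodromy over the period $\pi$ has eigenvalues $\pm i$.

For small $a$ and $\kappa$, the monodromy of the first term thus has determinant $1$ and trace in $(-2,2)$. Its eigenvalues have modulus $1$. The second term multiplies them by a factor less than $1$ once $\kappa<4a^2$. All nontrivial Floquet multipliers lie inside the unit circle, which proves the claim. ∎

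Elliptic products of symmetric matrices are also used in [25], against Oja's algorithm with externally chosen inputs. In Proposition 1 the flow generates the oscillation itself.

(b) Theorem 2 keeps a fraction $\rho>0$ of the gradient free of lag. We do not know whether the iterates themselves converge for $\rho=0$ and $r\ge2$. The exponent $9$ has not been optimized. With exact data, Frank–Wolfe with a Lanczos solver [14] needs fewer matrix–vector products than the bound of Theorem 3. Our results concern what the gradient recursion achieves on its own.

(c) Some hypothesis on the functions $\langle\lambda,g(\cdot)\rangle$ is necessary in Corollary 1, since for linear $f$ the recursion (1) is SGD on one of them. Theorem 1 needs no such hypothesis. It also applies to two time scale gradient descent–ascent and to bilevel schemes with a nonconvex lower level, whenever (A) holds.

## Appendix A. Two auxiliary lemmas.

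For a symmetric matrix $M$ with largest eigenvalue $\lambda_+$, define
$$
G_\beta=\big(I-(\lambda_+I-M)/\beta\big)_+ .
$$
Thus $0\preceq G_\beta\preceq I$. The first lemma shows that a vector concentrated near the top of the spectrum keeps growing at nearly the top rate.

**Lemma A.1.** *For each $L\ge1$ there is $c_0>0$ with the following property. Let $\|M\|\le L$, $0<\alpha\le\beta\le1$, $\Lambda\ge1$, $N\ge1$, and*
$$
\alpha^2\eta N\le\beta/4,\qquad\eta^2N\Lambda\le c_0 .
$$
*Let $(z_k)$ be adapted, with $z_0\ne0$, $\langle z_0,G_\beta z_0\rangle\ge\frac34|z_0|^2$, and*
$$
z_{k+1}=z_k+\eta(Mz_k+a_k+b_k),
$$
*where the $b_k$ are martingale differences with $|b_k|\le L|z_k|$. Outside an event of probability $4e^{-\Lambda}$, the following holds for every $l\le N$. If $|a_k|\le\alpha|z_k|$ for all $k<l$, then*
$$
|z_l|\ge\tfrac12e^{(\lambda_+-3\beta)\eta(l-j)}|z_j|\qquad(0\le j\le l).
$$

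*Proof.* Write $G=G_\beta$, and put
$$
\hat z_k=\frac{z_k}{|z_k|},\qquad w_k=\langle\hat z_k,G\hat z_k\rangle,\qquad r_k=(G-w_kI)\hat z_k,\qquad q_k=\langle z_k,Gz_k\rangle .
$$
The sequences
$$
\mathsf m_k=\frac{\langle r_k,b_k\rangle}{|z_k|},\qquad
\mathsf m_k'=\frac{\langle Gz_k,b_k\rangle}{q_k}\mathbf 1_{\{w_k\ge1/2\}},
$$
set to zero when undefined, are martingale differences bounded by $2L$. Outside an event of probability $4e^{-\Lambda}$, all their partial sums up to $N$ are at most $C\sqrt{N\Lambda}$ in modulus. Work outside this event, and suppose $|a_k|\le\alpha|z_k|$ for $k<l$.

The matrix $G$ equals $\chi(M)$ for a nondecreasing, $\beta^{-1}$-Lipschitz function $\chi$. With respect to the spectral measure of $M$ in the state $\hat z_k$,
$$
\langle r_k,M\hat z_k\rangle=\operatorname{Cov}(\chi(\lambda),\lambda)\ge\beta\operatorname{Var}\chi(\lambda)=\beta|r_k|^2 .
$$
The function $z\mapsto\langle z,Gz\rangle/|z|^2$ has gradient $2r_k$ at $\hat z_k$, and its Hessian is bounded on $\{|z|\ge1/2\}$. Hence, for $k<l$,
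$$
w_{k+1}-w_k\ge2\eta\big(\beta|r_k|^2-\alpha|r_k|+\mathsf m_k\big)-C\eta^2\ge-\frac{\eta\alpha^2}{2\beta}+2\eta\mathsf m_k-C\eta^2 .
$$
Summing gives $w_k\ge\frac34-\frac18-C\sqrt{c_0}\ge\frac12$ for all $k\le l$.

Now $GM\succeq(\lambda_+-\beta)G$, and $|\langle Gz_k,a_k\rangle|\le2\alpha q_k$. Since $G\succeq0$,
$$
q_{k+1}\ge q_k\big(1+2\eta(\lambda_+-3\beta)+2\eta\mathsf m_k'\big).
$$
Taking logarithms and summing yields
$$
\log(q_l/q_j)\ge2(\lambda_+-3\beta)\eta(l-j)-C\sqrt{c_0}.
$$
For small $c_0$ the last term has modulus at most $\log2$. Conclude with $|z_l|^2\ge q_l$ and $q_j\ge|z_j|^2/2$. ∎

The second lemma transfers an estimate for two trajectories to one.

**Lemma A.2.** *Let $u_0$ be a unit vector, and let $\xi$ be uniform in the unit ball of $\mathbb R^n$. Let $\xi'$ be a conditionally independent copy of $\xi$, given its projection onto $u_0^\perp$. Then $\xi-\xi'=su_0$, where $\mathbf P(|s|\le t)\le2t\sqrt n$. If $Z$ is independent of $(\xi,\xi')$, $\mathcal E$ is an event determined by $(\xi,Z)$, and $\mathcal E'$ is the same event for $(\xi',Z)$, then*
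$$
\mathbf P(\mathcal E)^2\le\mathbf P(\mathcal E\cap\mathcal E').
$$

*Proof.* Let $V_n$ be the volume of the unit ball. The projection $\xi_\perp$ has density $2\varrho/V_n$, where $\varrho=(1-|\xi_\perp|^2)^{1/2}$. Given $\xi_\perp$, the two remaining coordinates are independent and uniform on $[-\varrho,\varrho]$. Therefore
$$
\mathbf P(|s|\le t)\le t\,\mathbf E\varrho^{-1}=2tV_{n-1}/V_n\le2t\sqrt n .
$$
Given $(\xi_\perp,Z)$, the two events are independent and equally likely. Jensen's inequality gives the last assertion. ∎
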